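\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}

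\begin{document}

\title[Null spaces and local coarse spaces]{On the angles between the null space and local coarse spaces in two-grid methods for semidefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F10, 65N55; Secondary 15A10, 65F50}
\keywords{two-grid methods, positive semidefinite matrices, null space, principal angles, minimum-norm solution}

\begin{abstract}
For a singular symmetric positive semidefinite matrix, the two-grid convergence factor does not depend on whether the null space is added to the coarse space. We ask how much of the null space a local prolongation can actually leave out. Let the matrix be local in a doubling metric with growth exponent $d$, and let $h^{d}$ be the largest diagonal entry of the orthogonal projector onto its null space. Let the prolongation have condition number $\kappa$ and columns of diameter at most $w$. We prove that the mean squared sine of the principal angles between the null space and the coarse space is $O\big((\sqrt{K}h)^{\min\{d,2\}}+(\kappa wh)^{d}\big)$, where $K$ is a normalized two-grid convergence constant. The bound is uniform in the nullity and, for integer $d$, sharp in all parameters. We apply it to uniformly convergent methods with bounded nullity, $\kappa$, and $w$, and with a bounded smoother whose iteration matrix has a bounded inverse. As $h\to0$, the solutions computed from a zero initial guess stay comparable in norm to the minimum-norm solutions if and only if the coarse space eventually contains the null space exactly.
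\end{abstract}

\maketitle

\section{Introduction}

A two-grid method combines a smoother with a correction from a coarse space $\cR(P)$, where $P$ is the prolongation matrix; see, e.g.,~\cite{Vassilevski2008,XZ2017}. If the coefficient matrix $A$ is symmetric positive definite (SPD) and the smoother is pointwise, then fast convergence requires $\cR(P)$ to approximate each eigenvector of $A$ with a squared error proportional to its eigenvalue~\cite{McCormick1982,Brandt1986,Falgout2005}. Letting the eigenvalue tend to zero suggests a familiar design rule: \textit{prolongation should reproduce the null vectors}. This rule underlies, for example, smoothed aggregation~\cite{Vanek1996}. For nearly singular SPD problems, related conditions on the kernel govern robustness with respect to the perturbation parameter~\cite{Lee2007,Bhattacharjee2026}.

For a singular symmetric positive semidefinite (SPSD) matrix, this limiting argument is not valid, because an error in the null space $\cN(A)$ does not have to be reduced. The convergence theories in~\cite{Lee2008,Notay2016,XZ2017} nevertheless involve conditions on null spaces. In particular, \cite[Theorem~5.3]{XZ2017} assumes that $\cN(A)\subseteq\cR(P)$. Xu~\cite{Xu2024} obtained an identity for the two-grid convergence factor that needs no such condition. One of his motivations was the generalized finite element method, where $\cN(A)$ is often unknown~\cite{Strouboulis2000}. In this general setting, the convergence factor depends on $P$ only through $\cR(P)+\cN(A)$. A coarse space that is orthogonal to $\cN(A)$ can therefore be just as good as one that contains it.

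Practical prolongations, however, have columns of small support and are well conditioned. This raises the following question: \textit{how much of $\cN(A)$ can such a prolongation leave out without spoiling convergence?} For translation-invariant operators, questions of this kind can be studied through symbols, as in the Strang--Fix conditions~\cite{Strang1973} and in multigrid theory for Toeplitz matrices~\cite{Fiorentino1991}. We are not aware of a corresponding result for general singular matrices.

In this paper, we answer the question for matrices that are local in a doubling metric with growth exponent $d$. Discretizations on quasi-uniform meshes in $\mathbb{R}^{d}$ are of this type. The answer involves a number $h$ that measures how spread out the null vectors are; for the Neumann Laplacian, it is essentially the mesh size. There are two main results.
\begin{itemize}[leftmargin=0.85cm]
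\item We bound the root mean square $\Theta$ of the sines of the principal angles between $\cN(A)$ and $\cR(P)$ (Theorem~\ref{thm:main}). For $d\geq2$, a bounded smoother, and a local, well-conditioned $P$, uniform convergence forces $\Theta=O(h)$. For integer $d$, the dependence of the bound on all of its parameters is sharp (Theorem~\ref{thm:sharp}).
\item We determine the price of a small but nonzero angle (Theorems~\ref{thm:Gamma} and~\ref{thm:dichotomy}). Suppose, in addition, that the nullity is bounded and that the iteration matrix of the smoother has a bounded inverse. If $\cN(A)\subseteq\cR(P)$, then the solution computed from a zero initial guess is comparable in norm to the minimum-norm solution. Otherwise, for some right-hand side, it is larger by a factor of order at least $h^{-1}$.
\end{itemize}
The first result has the following features.
\begin{itemize}[leftmargin=0.85cm]
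\item It requires neither translation invariance nor ellipticity, and its constant is independent of the nullity.
\item It allows a rank-deficient prolongation and a nonsymmetric, singular, or nonlocal smoother.
\item It remains valid for inexact coarse solvers.
\end{itemize}

Two known tools enter the proof: the polynomial approximation argument of Demko, Moss, and Smith~\cite{Demko1984} for off-diagonal decay, and a decomposition of measures into annuli due to Grigor'yan, Netrusov, and Yau~\cite{GNY2004}. The latter builds on work of Korevaar~\cite{Korevaar1993} and was developed to estimate eigenvalues of Laplace and Schr\"odinger operators.

Section~\ref{sec:pre} contains the assumptions and two known results. Section~\ref{sec:angle} proves the angle estimate and its sharpness. Section~\ref{sec:sol} studies the computed solution and gives examples. Section~\ref{sec:con} concludes the paper.

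\section{Preliminaries}\label{sec:pre}

The following notation is used throughout.
\begin{itemize}[leftmargin=0.9cm]
\item[--] $\cR(\cdot)$, $\cN(\cdot)$, and $(\cdot)^{\dagger}$ stand for range, null space, and Moore--Penrose inverse.
\item[--] $\|\cdot\|_{2}$ is the Euclidean or spectral norm, and $\|\cdot\|_{F}$ is the Frobenius norm.
\item[--] $\dist(\bv,\cV)$ is the Euclidean distance from $\bv$ to a subspace $\cV$.
\item[--] $X=\{1,\ldots,n\}$. For $U\subseteq X$, $I_{U}$ is the diagonal matrix whose $i$th diagonal entry is $1$ if $i\in U$ and $0$ otherwise.
\item[--] $\one$ is the vector of all ones, and $\circ$ is the entrywise product.
\end{itemize}

Let $A=(a_{ij})\in\mathbb{R}^{n\times n}\backslash\{0\}$ be SPSD with nullity $k=\dim\cN(A)\geq1$. Set
\[
\|\bv\|_{A}=\sqrt{\bv^{T}A\bv}\quad\text{and}\quad\|E\|_{A}=\sup_{\bv\notin\cN(A)}\frac{\|E\bv\|_{A}}{\|\bv\|_{A}}.
\]
We consider the system $A\bu=\bff$ with $\bff\in\cR(A)$, and the exact two-grid method of~\cite{Xu2024}. One cycle maps $\bu^{(0)}$ to $\bu_{\rm TG}$ by
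\begin{equation}\label{TG}
\bu^{(1)}=\bu^{(0)}+M\big(\bff-A\bu^{(0)}\big),\qquad
\bu_{\rm TG}=\bu^{(1)}+PA_{\rm c}^{\dagger}P^{T}\big(\bff-A\bu^{(1)}\big).
\end{equation}
The first two assumptions are those of~\cite{Xu2024}.
\begin{itemize}[leftmargin=1.5cm]
\item[\textbf{(A1):}] $M\in\mathbb{R}^{n\times n}$ satisfies $\|I-MA\|_{A}\leq1$.
\item[\textbf{(A2):}] $P\in\mathbb{R}^{n\times n_{\rm c}}$, where $n_{\rm c}<n$, and $A_{\rm c}:=P^{T}AP\neq0$.
\end{itemize}
Define
\[
\Pi_{A}=PA_{\rm c}^{\dagger}P^{T}A,\quad E_{\rm TG}=(I-\Pi_{A})(I-MA),\quad\widetilde{M}=M+M^{T}-MAM^{T}.
\]
We assume that the convergence factor $\rho:=\|E_{\rm TG}\|_{A}$ is less than $1$, and we put
\begin{equation}\label{K}
\mu:=\|A\|_{2}\|\widetilde{M}\|_{2}\quad\text{and}\quad K:=\frac{\mu}{1-\rho^{2}}.
\end{equation}

The next two assumptions express locality. They refer to a metric $\delta$ on $X$, its open balls $B(a,R)=\{i\in X:\delta(a,i)<R\}$, an integer $b\geq2$, and real numbers $d,w\geq1$.
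\begin{itemize}[leftmargin=1.5cm]
\item[\textbf{(A3):}] $a_{ij}=0$ whenever $\delta(i,j)>1$. Every ball of radius $R>0$ is covered by $b$ balls of radius $R/2$, and every ball of radius $R\geq1$ has at most $bR^{d}$ elements.
\item[\textbf{(A4):}] The support of each column of $P$ has diameter at most $w$.
\end{itemize}
We write
\[
\kappa:=\|P\|_{2}\|P^{\dagger}\|_{2}\quad\text{and}\quad\alpha:=\min\{d,2\}.
\]
The letters $C$ and $c$ denote positive constants that depend only on $b$ and $d$. Their values may change from line to line.

\begin{remark}
Suppose that the unknowns are attached to distinct points of $\mathbb{R}^{d}$, with boundedly many in any unit ball, and that coupled unknowns are at distance at most $1$. Then \textbf{(A3)} holds for the Euclidean metric, with $b$ independent of $n$. After a rescaling of lengths, this covers discretizations of fixed order on quasi-uniform meshes; unknowns that share a node are moved slightly apart.

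The number $\mu$ only normalizes the smoother. Let $A=D+L+L^{T}$, with $D$ diagonal and positive definite and $L$ strictly lower triangular. Since $\bv^{T}(D+L)\bv\geq\frac12\bv^{T}D\bv$, we have $\|D^{\frac12}(D+L)^{-1}D^{\frac12}\|_{2}\leq2$. This gives $\mu\leq8\|A\|_{2}/\min_{i}a_{ii}$ for the Gauss--Seidel smoother and its symmetrization. The same bound holds for convergent weighted Jacobi smoothing.
\end{remark}

We next introduce the orthogonal projectors
\[
Z:=I-AA^{\dagger}\quad\text{and}\quad Q:=I-PP^{\dagger}
\]
onto $\cN(A)$ and $\cR(P)^{\perp}$, respectively. The \textit{principal angles} $\theta_{1},\ldots,\theta_{k}\in[0,\frac{\pi}{2}]$ are defined by requiring $\sin^{2}\theta_{1},\ldots,\sin^{2}\theta_{k}$ to be the eigenvalues of $ZQZ$ on $\cN(A)$. Our aim is to estimate
\begin{equation}\label{Theta}
\Theta^{2}:=\frac1k\sum_{j=1}^{k}\sin^{2}\theta_{j}=\frac1k\|QZ\|_{F}^{2}.
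\end{equation}
This number is the fraction of the null space that the coarse space misses. It equals $0$ if $\cN(A)\subseteq\cR(P)$, and it equals $1$ if the two spaces are orthogonal. Finally, define $h\in(0,1]$ by
\begin{equation}\label{h}
h^{d}:=\max_{i\in X}Z_{ii}=\max_{\bz\in\cN(A)\backslash\{0\}}\frac{\|\bz\|_{\infty}^{2}}{\|\bz\|_{2}^{2}}.
\end{equation}
If $\cN(A)$ is spanned by $\one$, then $h=n^{-1/d}$.

The first lemma is the usual relation between two-grid convergence and the weak approximation property (cf.~\cite{Falgout2005,XZ2017,Xu2024}). We include a proof in the present setting.

\begin{lemma}\label{lem:wap}
Let $\cV=\cR(P)+\cN(A)$.
\begin{itemize}[leftmargin=0.9cm]
\item[\rm(i)] For all $\bv\in\mathbb{R}^{n}$,
\begin{equation}\label{wap}
\dist(\bv,\cV)^{2}\leq\frac{K}{\|A\|_{2}}\|\bv\|_{A}^{2}.
\end{equation}
\item[\rm(ii)] Conversely, let $M=(2\|A\|_{2})^{-1}I$, and suppose that $\dist(\bv,\cV)\leq\gamma\|\bv\|_{A}$ for all $\bv$. Then $\rho<1$ and $K\leq\max\{1,\frac43\gamma^{2}\|A\|_{2}\}$.
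\end{itemize}
\end{lemma}

\begin{proof}
Let $T=I-A^{\frac12}MA^{\frac12}$, and let $\Pi=A^{\frac12}PA_{\rm c}^{\dagger}P^{T}A^{\frac12}$, the orthogonal projector onto $\cR(A^{\frac12}P)$. The space $\cR(A)$ is invariant under $T$, $T^{T}$, and $\Pi$. Since $A^{\frac12}E_{\rm TG}=(I-\Pi)TA^{\frac12}$, the number $\rho$ is the norm of $(I-\Pi)T$ on $\cR(A)$. Taking adjoints, we see that $\rho$ is the norm of $T^{T}$ on $\cR(A)\cap\cN(P^{T}A^{\frac12})$.

The map $\by\mapsto\bx=A^{\frac12}\by$ is a bijection from this space onto $\cV^{\perp}=\cR(A)\cap\cN(P^{T})$, and
\[
\|\by\|_{2}^{2}=\bx^{T}A^{\dagger}\bx,\qquad\|T^{T}\by\|_{2}^{2}=\|\by\|_{2}^{2}-\bx^{T}\widetilde{M}\bx.
\]
For the smoother in (ii), we have $\mu=1$ and $\lambda_{\min}(\widetilde{M})=3/(4\|A\|_{2})$. If $\cV^{\perp}=\{0\}$, then $\rho=0$ and both assertions are clear. Otherwise,
\begin{equation}\label{var}
1-\rho^{2}=\min_{\bx\in\cV^{\perp}\backslash\{0\}}\frac{\bx^{T}\widetilde{M}\bx}{\bx^{T}A^{\dagger}\bx}.
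\end{equation}

To prove (i), let $\bx$ be the orthogonal projection of $\bv$ onto $\cV^{\perp}$. Since $\bx\in\cR(A)$, the Cauchy--Schwarz inequality and~\eqref{var} give
\[
\|\bx\|_{2}^{4}=(\bx^{T}\bv)^{2}\leq(\bx^{T}A^{\dagger}\bx)\|\bv\|_{A}^{2}\leq\frac{\|\widetilde{M}\|_{2}}{1-\rho^{2}}\|\bx\|_{2}^{2}\|\bv\|_{A}^{2}.
\]
To prove (ii), let $\bx\in\cV^{\perp}$. Then
\[
\bx^{T}A^{\dagger}\bx\leq\|\bx\|_{2}\dist(A^{\dagger}\bx,\cV)\leq\gamma\|\bx\|_{2}(\bx^{T}A^{\dagger}\bx)^{\frac12},
\]
so that~\eqref{var} yields $1-\rho^{2}\geq3/(4\gamma^{2}\|A\|_{2})$.
\end{proof}

\begin{remark}
For an SPD matrix, $\cV=\cR(P)$, and inserting an eigenvector into~\eqref{wap} gives the approximation principle mentioned in the introduction. For $\bv\in\cN(A)$, both sides of~\eqref{wap} vanish for every $P$. Information about $\Theta$ must therefore come from other test vectors.
\end{remark}

In a metric space, an \textit{annulus} with center $a$ and radii $0\leq R_{1}<R_{2}<\infty$, and its double, are the sets
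\[
F=\{x:R_{1}\leq\delta(a,x)<R_{2}\}\quad\text{and}\quad2F=\{x:R_{1}/2\leq\delta(a,x)<2R_{2}\}.
\]
We will use the following result of~\cite[Corollary~3.2]{GNY2004}; see also~\cite[Proposition~2.1]{Kokarev}.

\begin{lemma}[Grigor'yan, Netrusov, and Yau]\label{lem:GNY}
Let $\widehat{X}$ be a compact metric space in which every open ball is covered by $N$ open balls of half its radius. Let $\widehat{\sigma}$ be a finite nonatomic Borel measure on $\widehat{X}$. For every integer $q\geq1$, there are annuli $G_{1},\ldots,G_{q}$ such that $2G_{1},\ldots,2G_{q}$ are pairwise disjoint and
\[
\widehat{\sigma}(G_{j})\geq c_{N}\frac{\widehat{\sigma}(\widehat{X})}{q}\quad(j=1,\ldots,q),
\]
where $c_{N}>0$ depends only on $N$.
\end{lemma}

\section{Analysis of the principal angles}\label{sec:angle}

In this section, we show that $\Theta^{2}$ is bounded by a constant multiple of
\begin{equation}\label{eta}
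\eta:=\big(\sqrt{K}h\big)^{\alpha}+(\kappa wh)^{d}.
\end{equation}
To record where the null space is missed, we define a measure on $X$ by
\[
\sigma(U):=\|I_{U}QZ\|_{F}^{2}.
\]
By~\eqref{Theta}, $\sigma(X)=k\Theta^{2}$. By~\eqref{h} and \textbf{(A3)},
\begin{equation}\label{Zball}
\|I_{B(a,R)}Z\|_{F}^{2}=\sum_{i\in B(a,R)}Z_{ii}\leq b(Rh)^{d}\quad\forall\,R\geq1.
\end{equation}

The idea is to multiply null vectors by a slowly varying cutoff function. The products have small energy, so they are close to $\cR(P)+\cN(A)$. The second summand supplies at most $k$ additional directions, and these cannot be concentrated on each of $8k$ disjoint regions. On one of the regions, $\cR(P)$ must therefore provide the approximation alone. Lemma~\ref{lem:GNY} lets us choose regions that each carry a share of $\sigma$ of order at least $1/k$.

We begin with a technical lemma on the decay of $Q$. In this lemma and the next, $a\in X$ is fixed and $t_{i}:=\delta(a,i)$.

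\begin{lemma}\label{lem:decay}
Suppose that $U,V\subseteq X$ satisfy
\begin{equation}\label{sep}
|t_{i}-t_{j}|\geq\tfrac15t_{j}\quad\forall\,i\in U,\ j\in V.
\end{equation}
If $\Phi$ is a diagonal matrix with entries in $[0,1]$ that vanish outside $V$, then
\begin{equation}\label{tail}
\|I_{U}Q\Phi Z\|_{F}^{2}\leq C(\kappa wh)^{d}.
\end{equation}
Moreover,
\begin{equation}\label{ball}
\sigma\big(B(a,R)\big)\leq C\big((Rh)^{d}+(\kappa wh)^{d}\big)\quad\forall\,R\geq1.
\end{equation}
\end{lemma}

\begin{proof}
The first step follows~\cite{Demko1984}. The nonzero eigenvalues of $PP^{T}$ lie in an interval $[\lambda,\kappa^{2}\lambda]$ with $\lambda>0$. For each integer $q\geq0$, there is a polynomial $\pi_{q}$ of degree $q$ with $\pi_{q}(0)=1$ whose modulus on this interval is at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^{q}\leq2e^{-q/\kappa}$. One takes the scaled Chebyshev polynomial if $\kappa>1$, and $(1-x/\lambda)^{q}$ if $\kappa=1$. Since $Q$ is the orthogonal projector onto $\cN(PP^{T})$,
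\[
\|Q-\pi_{q}(PP^{T})\|_{2}\leq2e^{-q/\kappa}.
\]
By \textbf{(A4)}, the $(i,j)$ entry of $\pi_{q}(PP^{T})$ vanishes if $\delta(i,j)>qw$. Put $\ell=\kappa w\geq1$. If $\delta(i,j)\geq t>0$ for all $i\in U$ and $j\in V'$, then the choice $q=\lceil t/w\rceil-1$ gives
\begin{equation}\label{offdiag}
\|I_{U}QI_{V'}\|_{2}\leq6e^{-t/\ell}.
\end{equation}
This inequality is also true for $t=0$.

Split $V$ into the sets $V_{p}=\{j\in V:p\ell\leq t_{j}<(p+1)\ell\}$, where $p=0,1,\ldots$. By~\eqref{sep} and the triangle inequality, \eqref{offdiag} applies to $V'=V_{p}$ with $t=p\ell/5$. Using~\eqref{Zball}, we obtain
\[
\|I_{U}Q\Phi Z\|_{F}\leq\sum_{p\geq0}\|I_{U}QI_{V_{p}}\|_{2}\|I_{V_{p}}Z\|_{F}\leq6\sqrt{b}\,(\ell h)^{\frac d2}\sum_{p\geq0}e^{-\frac p5}(p+1)^{\frac d2},
\]
which proves~\eqref{tail}.

The sets $U=B(a,R)$ and $V=X\backslash B(a,2R)$ satisfy~\eqref{sep}, and
\[
\|I_{U}QZ\|_{F}\leq\|I_{B(a,2R)}Z\|_{F}+\|I_{U}QI_{V}Z\|_{F}.
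\]
Hence, \eqref{ball} follows from~\eqref{Zball} and~\eqref{tail}.
\end{proof}

Let $W$ be the orthogonal projector onto $\cR(QZ)$. The space $\cV=\cR(P)+\cN(A)$ is the orthogonal sum of $\cR(P)$ and $\cR(QZ)$. Thus,
\begin{equation}\label{QW}
\dist(\bv,\cV)=\|(I-W)Q\bv\|_{2}.
\end{equation}
We define a second measure on $X$ and a radius $R_{0}$ by
\[
\tau(U):=\sum_{i\in U}(W_{ii}+Z_{ii})\quad\text{and}\quad R_{0}:=\max\big\{8,\sqrt{K}\big\}.
\]
Both $W$ and $Z$ have rank at most $k$, so $\tau(X)\leq2k$. The key local estimate is as follows.

\begin{lemma}\label{lem:annulus}
Let $F\subseteq X$ be an annulus with center $a$ and radii $R_{2}>R_{1}\geq R_{0}$. If $\tau(2F)\leq\frac14$, then $\sigma(F)\leq C\eta$.
\end{lemma}

\begin{proof}
Let $\varphi:[0,\infty)\to[0,1]$ be the continuous function that satisfies
\[
\varphi=0\ \text{ on }\ \big[0,\tfrac58R_{1}\big]\cup\big[\tfrac32R_{2},\infty\big),\qquad\varphi=1\ \text{ on }\ \big[\tfrac34R_{1},\tfrac54R_{2}\big],
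\]
and is affine on the two remaining intervals. Set
\[
\varphi_{i}=\varphi(t_{i}),\quad\Phi=\diag(\varphi_{1},\ldots,\varphi_{n}),\quad\text{and}\quad Y=Q\Phi Z.
\]

\textit{Step 1: Energy of the localized null vectors.} Since $AZ=0$, we have $\sum_{j}a_{ij}Z_{ij}=0$ for each $i$. This gives the standard localization formula
\[
\tr(Z\Phi A\Phi Z)=\sum_{i,j}a_{ij}Z_{ij}\varphi_{i}\varphi_{j}=-\frac12\sum_{i,j}a_{ij}Z_{ij}(\varphi_{i}-\varphi_{j})^{2}.
\]
From $|a_{ij}|\leq\|A\|_{2}$ and $|Z_{ij}|\leq\frac12(Z_{ii}+Z_{jj})$, we get
\begin{equation}\label{energy}
\tr(Z\Phi A\Phi Z)\leq\frac{\|A\|_{2}}{2}\sum_{i}Z_{ii}\sum_{j:\,\delta(i,j)\leq1}(\varphi_{i}-\varphi_{j})^{2}.
\end{equation}
Each inner sum has at most $2^{d}b$ terms. Suppose that $\delta(i,j)\leq1$ and $\varphi_{i}\neq\varphi_{j}$. Since $|t_{i}-t_{j}|\leq1$ and $R_{1}\geq8$, the numbers $t_{i}$ and $t_{j}$ lie either both in $[R_{1}/2,R_{1})$ or both in $[R_{2},2R_{2})$. Hence, for $R=R_{1}$ or $R=R_{2}$,
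\[
i\in2F\cap B(a,2R)\quad\text{and}\quad|\varphi_{i}-\varphi_{j}|\leq\frac8R.
\]
By~\eqref{Zball}, the hypothesis on $\tau(2F)$, and $\alpha\leq d$,
\[
\sum_{i\in2F\cap B(a,2R)}Z_{ii}\leq\min\big\{1,b(2Rh)^{d}\big\}\leq C(Rh)^{\alpha}.
\]
We now apply~\eqref{wap} and~\eqref{QW} to each column of $\Phi Z$ and use~\eqref{energy}. Because $\alpha\leq2$ and $R_{2}>R_{1}\geq\sqrt{K}$, the result is
\begin{equation}\label{step1}
\|(I-W)Y\|_{F}^{2}\leq CKh^{\alpha}\big(R_{1}^{\alpha-2}+R_{2}^{\alpha-2}\big)\leq C\big(\sqrt{K}h\big)^{\alpha}.
\end{equation}

\textit{Step 2: Tails.} If $i\notin2F$ and $\varphi_{j}\neq0$, then $t_{i}\leq\frac45t_{j}$ or $t_{i}\geq\frac43t_{j}$. The same is true if $i\in F$ and $\varphi_{j}\neq1$. Lemma~\ref{lem:decay}, applied to $\Phi$ and to $I-\Phi$, therefore gives
\begin{equation}\label{step2}
\|I_{X\backslash2F}Y\|_{F}^{2}+\|I_{F}Q(I-\Phi)Z\|_{F}^{2}\leq C(\kappa wh)^{d}.
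\end{equation}

\textit{Step 3: Removal of $W$.} We have
\[
\|WI_{2F}\|_{2}^{2}\leq\|WI_{2F}\|_{F}^{2}=\sum_{i\in2F}W_{ii}\leq\frac14.
\]
The decomposition $Y=(I-W)Y+WI_{2F}Y+WI_{X\backslash2F}Y$ then yields
\[
\|Y\|_{F}\leq\|(I-W)Y\|_{F}+\tfrac12\|Y\|_{F}+\|I_{X\backslash2F}Y\|_{F}.
\]
By~\eqref{step1} and~\eqref{step2}, $\|Y\|_{F}\leq C\sqrt{\eta}$. Using~\eqref{step2} once more, we conclude that
\[
\sqrt{\sigma(F)}=\|I_{F}QZ\|_{F}\leq\|Y\|_{F}+\|I_{F}Q(I-\Phi)Z\|_{F}\leq C\sqrt{\eta}.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume {\rm\textbf{(A1)}--\textbf{(A4)}} and $\rho<1$. There is a constant $C_{0}$, depending only on $b$ and $d$, such that
\begin{equation}\label{main}
\frac1k\sum_{j=1}^{k}\sin^{2}\theta_{j}\leq C_{0}\Big(\big(\sqrt{K}h\big)^{\min\{d,2\}}+(\kappa wh)^{d}\Big),
\end{equation}
where $K$ and $h$ are given by~\eqref{K} and~\eqref{h}.
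\end{theorem}

\begin{proof}
Since $\Theta\leq1$, we may assume that $\sqrt{K}h\leq1$ and $\Theta>0$. To obtain a nonatomic measure, consider $\widehat{X}=X\times[0,1]$ with the metric
\[
\widehat{\delta}\big((i,x),(j,y)\big)=\max\{\delta(i,j),|x-y|\}.
\]
Every ball in $\widehat{X}$ is covered by $3b$ balls of half its radius. Let $\widehat{\sigma}$ and $\widehat{\tau}$ be the products of $\sigma$ and $\tau$ with Lebesgue measure on $[0,1]$. Apply Lemma~\ref{lem:GNY} to $\widehat{\sigma}$ with $q=8k$. The doubled annuli are disjoint and $\widehat{\tau}(\widehat{X})\leq2k$. Hence, one of the annuli, say $G$, satisfies
\[
\widehat{\tau}(2G)\leq\frac14\quad\text{and}\quad\widehat{\sigma}(G)\geq c_{3b}\frac{\sigma(X)}{8k}=\frac{c_{3b}}{8}\Theta^{2}.
\]

Let $G$ have center $(a,x)$ and radii $R_{1}'<R_{2}$. Put
\[
R_{1}=\max\{R_{1}',R_{0}\}\quad\text{and}\quad F=\{i\in X:R_{1}\leq\delta(a,i)<R_{2}\}.
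\]
If $\delta(a,i)\geq1$, then every point $(i,y)$ is at distance $\delta(a,i)$ from $(a,x)$. It follows that
\[
G\subseteq\big(B(a,R_{0})\cup F\big)\times[0,1].
\]
If $F$ is nonempty, the same observation gives $2F\times[0,1]\subseteq2G$, and so $\tau(2F)\leq\frac14$. By~\eqref{ball} and Lemma~\ref{lem:annulus},
\[
\Theta^{2}\leq C\big(\sigma(B(a,R_{0}))+\sigma(F)\big)\leq C\big((R_{0}h)^{d}+\eta\big).
\]
Finally, $(R_{0}h)^{d}\leq(8h)^{d}+(\sqrt{K}h)^{d}\leq8^{d}\eta$, because $\kappa w\geq1$ and $\sqrt{K}h\leq1$.
\end{proof}

Solving~\eqref{main} for $K$ gives a lower bound for the convergence factor.

\begin{corollary}\label{cor:lower}
Under the assumptions of Theorem~\ref{thm:main}, if $\Theta^{2}\geq2C_{0}(\kappa wh)^{d}$, then
\[
\|E_{\rm TG}\|_{A}^{2}\geq1-\mu h^{2}\bigg(\frac{2C_{0}}{\Theta^{2}}\bigg)^{2/\alpha}.
\]
\end{corollary}

In particular, suppose that $\mu$, $\kappa$, and $w$ are bounded and that the coarse space misses a fixed fraction of the null space. Then $\|E_{\rm TG}\|_{A}=1-O(h^{2})$ as $h\to0$.

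\begin{remark}
The correction in~\eqref{TG} minimizes the $A$-seminorm of the error over $\cR(P)$. If the method with some inexact, possibly nonlinear, coarse solver reduces every error by a factor $\rho'<1$ in one cycle, then $\rho\leq\rho'$. Thus, \eqref{main} also holds with $\rho'$ in place of $\rho$.
\end{remark}

The next theorem shows that neither term in~\eqref{main} can be improved.

\begin{theorem}\label{thm:sharp}
Let $d$ and $k$ be positive integers, and let $m\geq4$ be even. Let $A$ be the direct sum of $k$ copies of the graph Laplacian of the grid $\{1,\ldots,m\}^{d}$, placed disjointly in $\mathbb{Z}^{d}$, so that $h=1/m$. Let $M=(2\|A\|_{2})^{-1}I$. For any $K_{0},\kappa_{0},w_{0}\geq1$, there is a prolongation with $n_{\rm c}\leq n/2$ and $\rho<1$ such that
\[
K\leq CK_{0},\quad\kappa\leq C\kappa_{0},\quad w\leq Cw_{0},
\]
and
\[
\Theta^{2}\geq c\min\Big\{1,\ \big(\sqrt{K_{0}}h\big)^{\alpha}+(\kappa_{0}w_{0}h)^{d}\Big\}.
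\]
Here, $C$ and $c$ depend only on $d$.
\end{theorem}

\begin{proof}
By taking direct sums, it suffices to treat $k=1$. The nonzero eigenvalues of the graph Laplacian of $\{1,\ldots,p\}^{d}$ are at least $4\sin^{2}\frac{\pi}{2p}\geq4p^{-2}$ and at most $4d$. Divide the grid into \textit{cells} of $2^{d}$ points. Let $\chi_{g}$ be the normalized indicator vector of a cell $g$, let $\cV_{0}$ be the span of these vectors, and let $J$ be the orthogonal projector onto $\cV_{0}$. The eigenvalue bound, applied on each cell, gives
\begin{equation}\label{cell}
\|\bv-J\bv\|_{2}\leq\|\bv\|_{A}.
\end{equation}
We give three constructions. In each of them, the bound for $K$ follows from Lemma~\ref{lem:wap}(ii). When checking the hypothesis of that lemma, we may add any multiple of $\one$ to $\bv$.

(a) Let $\varepsilon=\min\{1,\sqrt{K_{0}}h\}$, and let $\bs$ have the entry $(-1)^{i_{1}+\cdots+i_{d}}$ at $(i_{1},\ldots,i_{d})$. Take the vectors $(\one+\varepsilon\bs)\circ\chi_{g}$ as the columns of $P$. Then $\kappa=1$ and $w=\sqrt{d}$. Since $\bs$ has zero sum on each cell,
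\[
\Theta^{2}=\frac{\varepsilon^{2}}{1+\varepsilon^{2}}\geq\frac12\min\{1,K_{0}h^{2}\}.
\]
For $\bv\perp\one$, we have $\|\bv\|_{2}\leq m\|\bv\|_{A}$ and hence
\[
\|\bv-(\one+\varepsilon\bs)\circ J\bv\|_{2}\leq\|\bv\|_{A}+\varepsilon\|\bv\|_{2}\leq2\sqrt{K_{0}}\|\bv\|_{A}.
\]
Thus, $K\leq CK_{0}$.

(b) Let $d=1$, and let $q$ be the largest even integer not exceeding $\min\{2\sqrt{K_{0}},m/2\}$. Take as columns the vectors $\chi_{g}$ with $g$ disjoint from $\{1,\ldots,q\}$. Then $\kappa=w=1$ and
\[
\Theta^{2}=qh\geq\tfrac14\min\{1,\sqrt{K_{0}}h\}.
\]
If $\bv$ has zero sum on $\{1,\ldots,q\}$, then the eigenvalue bound on this set and on the remaining cells gives $\dist(\bv,\cR(P))\leq q\|\bv\|_{A}$. Thus, $K\leq CK_{0}$.

(c) Let $q$ be the largest even integer not exceeding $\min\{2w_{0},m\}$, and let $p=\lfloor\min\{\kappa_{0},m/q\}\rfloor$. Then $\frac12\min\{\kappa_{0}w_{0},m\}\leq pq\leq m$. Divide $H=\{1,\ldots,pq\}^{d}$ into $p^{d}$ cubes of side $q$, and take three groups of columns:
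\begin{itemize}[leftmargin=0.85cm]
\item the vectors $\chi_{g}$ with $g$ disjoint from $H$;
\item for each cube, an orthonormal basis for the vectors in $\cV_{0}$ that are supported in the cube and have zero sum;
\item for each pair of cubes with a common face, the difference of their normalized indicator vectors.
\end{itemize}
There are at most $2^{-d}dn\leq n/2$ columns, and we may take $w=2q\sqrt{d}\leq Cw_{0}$. The three groups are mutually orthogonal, and the first two are orthonormal. The nonzero squared singular values of the third group are the nonzero Laplacian eigenvalues of $\{1,\ldots,p\}^{d}$. Hence, $\kappa\leq2p\sqrt{d}\leq C\kappa_{0}$.

The space $\cR(P)$ consists of the vectors in $\cV_{0}$ with zero sum on $H$. Therefore, $\cR(P)+\cN(A)=\cV_{0}$, and~\eqref{cell} gives $K\leq C$. Moreover, $Q\one=I_{H}\one$, so that
\[
\Theta^{2}=(pqh)^{d}\geq2^{-d}\min\{1,(\kappa_{0}w_{0}h)^{d}\}.
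\]

To finish, choose whichever of (a) and (c) has the larger $\Theta$ if $d\geq2$. If $d=1$, choose in the same way between (b) and (c).
\end{proof}

\begin{remark}
Sparsity cannot replace \textbf{(A4)}. Place a $3$-regular expander graph on the set of cells, and use the columns $\chi_{g}-\chi_{g'}$ for its edges. Then $P$ has boundedly many nonzero entries in each row and column, and $\kappa$ is bounded. Since $\cR(P)+\cN(A)=\cV_{0}$, $K$ is bounded as well. Nevertheless, $\Theta=1$.
\end{remark}

\begin{remark}
The mean in~\eqref{main} cannot be replaced by the maximum with a constant independent of $k$. For even $m$, let $A$ be the direct sum of the Laplacians of the horizontal path $\{1,\ldots,m\}\times\{0\}$ and the vertical paths $\{2j\}\times\{1,\ldots,m\}$, where $1\leq j\leq m/2$. Here, $d=2$ and $h=m^{-1/2}$. Split each path into consecutive pairs, and take as columns the indicator vectors of the vertical pairs. To the column of the lowest pair of the $j$th vertical path, add the indicator vector of the $j$th horizontal pair. Then $\kappa\leq\sqrt2$, $w\leq3$, and $\cR(P)+\cN(A)$ contains the indicator vectors of all pairs. Thus, $K$ is bounded for the smoother in Lemma~\ref{lem:wap}(ii). However, the indicator vector of the horizontal path makes an angle of $\pi/4$ with $\cR(P)$ for every $m$.
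\end{remark}

\section{The computed solution and its size}\label{sec:sol}

Theorem~\ref{thm:main} leaves room for small nonzero angles. In this section, we show that such angles affect which solution is computed. We first give the analysis and then discuss three examples.

\subsection{Analysis}

Let $\bu_{\rm TG}^{(\nu)}$ be the result of $\nu$ cycles of~\eqref{TG}, started from zero. The residuals satisfy
\begin{equation}\label{res}
\big\|\bff-A\bu_{\rm TG}^{(\nu)}\big\|_{2}\leq\|A\|_{2}^{\frac12}\rho^{\nu}\|A^{\dagger}\bff\|_{A}\leq\|A\|_{2}\,\rho^{\nu}\|A^{\dagger}\bff\|_{2}.
\end{equation}
Each increment is a fixed linear function of the residual, so the iterates converge to a solution $\bu_{\infty}$. We compare it with the minimum-norm solution by means of
\[
\Gamma:=\sup_{\bff\in\cR(A)\backslash\{0\}}\frac{\|\bu_{\infty}\|_{2}}{\|A^{\dagger}\bff\|_{2}}\geq1.
\]
Put $\cN_{0}=\cR(P)\cap\cN(A)$. Exactly $\dim\cN_{0}$ principal angles vanish. Let $\theta_{+}$ be the smallest nonzero principal angle, with the convention that $\theta_{+}=\frac{\pi}{2}$ if $\cN(A)\subseteq\cR(P)$. The following lemma and Theorem~\ref{thm:Gamma} do not use \textbf{(A3)} or \textbf{(A4)}.

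\begin{lemma}\label{lem:leak}
{\rm(i)} Every $\by\in\cR(PA_{\rm c}^{\dagger})$ satisfies $\|\by\|_{2}\sin\theta_{+}\leq\kappa\|(I-Z)\by\|_{2}$.

{\rm(ii)} If $\theta_{+}<\frac{\pi}{2}$, there is a unit vector $\bx\in\cR(A)$ such that
\[
\Pi_{A}\bx-\bx\in\cN(A)\quad\text{and}\quad\|\Pi_{A}\bx-\bx\|_{2}\geq\cot\theta_{+}.
\]
In particular, $\|Z\Pi_{A}\|_{2}\geq\cot\theta_{+}$.
\end{lemma}

\begin{proof}
Since $\cN(A_{\rm c})=\cN(AP)$, we have $\cN_{0}=\{P\bc:\bc\in\cN(A_{\rm c})\}$.

(i) Write $\by=P\be$ with $\be\in\cR(A_{\rm c})\subseteq\cR(P^{T})$. For any $\bc\in\cN(A_{\rm c})$,
\[
\|\be\|_{2}^{2}=\be^{T}(\be-\bc)=\be^{T}P^{\dagger}P(\be-\bc)\leq\|\be\|_{2}\|P^{\dagger}\|_{2}\|\by-P\bc\|_{2}.
\]
Hence, $\|\by\|_{2}\leq\kappa\|\by_{1}\|_{2}$, where $\by_{1}\in\cR(P)$ is the component of $\by$ orthogonal to $\cN_{0}$. The null vector $Z\by_{1}$ is also orthogonal to $\cN_{0}$, and so
\[
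\|Z\by_{1}\|_{2}^{2}=\by_{1}^{T}(I-Q)Z\by_{1}\leq\|\by_{1}\|_{2}\|Z\by_{1}\|_{2}\cos\theta_{+}.
\]
It follows that $\|(I-Z)\by\|_{2}=\|(I-Z)\by_{1}\|_{2}\geq\|\by_{1}\|_{2}\sin\theta_{+}$, which proves (i).

(ii) Let $\bz\in\cN(A)$ be a unit vector with $ZQ\bz=(\sin^{2}\theta_{+})\bz$. Then $\bz\perp\cN_{0}$. The vector $\bp=(I-Q)\bz\in\cR(P)$ satisfies
\[
\|\bp\|_{2}=\cos\theta_{+},\quad Z\bp=(\cos^{2}\theta_{+})\bz,\quad\|(I-Z)\bp\|_{2}=\sin\theta_{+}\cos\theta_{+}.
\]
Writing $\bp=P\be$, we find that $\Pi_{A}\bp-\bp=P(A_{\rm c}^{\dagger}A_{\rm c}-I)\be\in\cN_{0}$. Let $\bx$ be the normalization of $(I-Z)\bp$. Since $\Pi_{A}Z=0$,
\[
\Pi_{A}\bx-\bx=(\cot\theta_{+})\bz+\frac{\Pi_{A}\bp-\bp}{\sin\theta_{+}\cos\theta_{+}}.
\]
The two terms on the right are orthogonal null vectors. Because $Z\bx=0$, their sum also equals $Z\Pi_{A}\bx$.
\end{proof}

\begin{theorem}\label{thm:Gamma}
Assume {\rm\textbf{(A1)}}, {\rm\textbf{(A2)}}, and $\rho<1$. Let $\beta=\|M\|_{2}\|A\|_{2}/(1-\rho)$. Then
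\begin{equation}\label{Gup}
\Gamma\leq\frac{(1+2\beta)\kappa}{\sin\theta_{+}}.
\end{equation}
If $S:=I-MA$ is nonsingular, then also
\begin{equation}\label{Glow}
\Gamma\geq\frac{1}{3\|S^{-1}\|_{2}\sin\theta_{+}}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\bu_{\infty}=\bv+\by$, where $\bv$ is the sum of all smoothing updates and $\by\in\cR(PA_{\rm c}^{\dagger})$ is the sum of all coarse-grid corrections. By~\eqref{res}, $\|\bv\|_{2}\leq\beta\|A^{\dagger}\bff\|_{2}$. Since $(I-Z)\bu_{\infty}=A^{\dagger}\bff$, we have $\|(I-Z)\by\|_{2}\leq(1+\beta)\|A^{\dagger}\bff\|_{2}$. Lemma~\ref{lem:leak}(i) then gives $\Gamma\leq\beta+(1+\beta)\kappa/\sin\theta_{+}$, which implies~\eqref{Gup}.

The matrix $S$ fixes every null vector, so $\|S^{-1}\|_{2}\geq1$. Thus, \eqref{Glow} is clear if $\theta_{+}=\frac{\pi}{2}$. Otherwise, take $\bx$ from Lemma~\ref{lem:leak}(ii), and set $\bu=S^{-1}\bx$ and $\bff=A\bu$. We have $\bff\neq0$, since $\bff=0$ would give $\bx=\bu\in\cN(A)$. In the first cycle, $\bu-\bu^{(1)}=S\bu=\bx$, and hence
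\[
\bu_{\rm TG}=\bu+(\Pi_{A}\bx-\bx).
\]
This vector solves the system, so it equals $\bu_{\infty}$. Using $\|A^{\dagger}\bff\|_{2}\leq\|\bu\|_{2}\leq\|S^{-1}\|_{2}$, we obtain
\[
\frac{1}{\sin\theta_{+}}\leq1+\cot\theta_{+}\leq1+\|\bu_{\infty}\|_{2}+\|\bu\|_{2}\leq1+(\Gamma+1)\|S^{-1}\|_{2}\leq3\Gamma\|S^{-1}\|_{2}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} says that the angles are small on average, while~\eqref{Glow} says that the nonzero ones cannot be small unless $\Gamma$ is large. Together, they force angles to vanish.

\begin{theorem}\label{thm:dichotomy}
Assume {\rm\textbf{(A1)}--\textbf{(A4)}} and $\rho<1$, and let $\eta$ be given by~\eqref{eta}. Then
\begin{equation}\label{count1}
k-\dim\big(\cR(P)\cap\cN(A)\big)\leq C_{0}k\eta\big(1+\|Z\Pi_{A}\|_{2}^{2}\big).
\end{equation}
If $S=I-MA$ is nonsingular, then also
\begin{equation}\label{count2}
k-\dim\big(\cR(P)\cap\cN(A)\big)\leq9C_{0}k\eta\|S^{-1}\|_{2}^{2}\Gamma^{2}.
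\end{equation}

In particular, consider a sequence of such methods with fixed $b$ and $d$, in which $k$, $\kappa$, $w$, $\|M\|_{2}\|A\|_{2}$, $\|S^{-1}\|_{2}$, and $(1-\rho)^{-1}$ are bounded. There are $C_{1},c_{1}>0$ such that each member satisfies
\[
\Gamma\leq C_{1}\quad\text{if }\cN(A)\subseteq\cR(P),\qquad\Gamma\geq c_{1}h^{-\alpha/2}\quad\text{otherwise}.
\]
If $h\to0$ along the sequence, then $\Gamma$ is bounded if and only if $\cN(A)\subseteq\cR(P)$ for all but finitely many members.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main},
\[
(k-\dim\cN_{0})\sin^{2}\theta_{+}\leq k\Theta^{2}\leq C_{0}k\eta.
\]
The bounds~\eqref{count1} and~\eqref{count2} now follow from Lemma~\ref{lem:leak}(ii) and~\eqref{Glow}, respectively.

Along the sequence, $K$ is bounded, because $\mu\leq2\|M\|_{2}\|A\|_{2}+\|M\|_{2}^{2}\|A\|_{2}^{2}$. Hence, $\eta=O(h^{\alpha})$. If $\cN(A)\subseteq\cR(P)$, then $\theta_{+}=\frac{\pi}{2}$, and~\eqref{Gup} bounds $\Gamma$. Otherwise, the left-hand side of~\eqref{count2} is at least $1$, which gives the lower bound for $\Gamma$.
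\end{proof}

The exponent $\alpha/2$ is sharp for integer $d$. Indeed, take $K_{0}=1$ in the proof of Theorem~\ref{thm:sharp}, and use construction (a) if $d\geq2$ or (b) if $d=1$. Then $\sin\theta_{+}$ has order $h^{\alpha/2}$, and Theorem~\ref{thm:Gamma} shows that $\Gamma$ has order $h^{-\alpha/2}$.

\begin{remark}
The norm $\|S^{-1}\|_{2}$ is at most $2$ whenever $\|M\|_{2}\|A\|_{2}\leq\frac12$, as for sufficiently damped Jacobi smoothing. For Gauss--Seidel smoothing, $S$ is singular, and we claim no lower bound for $\Gamma$. The estimate~\eqref{count1} still applies. For bounded $k$, $K$, $\kappa$, and $w$ and small $h$, it shows that, unless $\cN(A)\subseteq\cR(P)$, one coarse-grid correction turns some unit error into a null component of size at least a constant times $h^{-\alpha/2}$.

Some hypothesis on $S$ is needed for a lower bound for $\Gamma$. To see this, use construction (a) on the periodic grid with $M=\|A\|_{2}^{-1}I$. Then $A\bs=\|A\|_{2}\bs$ and $S\bs=0$, so every coarse residual has zero sum. By translation invariance, the constant coarse vector is an eigenvector of $A_{\rm c}$ and is proportional to $P^{T}\one$. All updates are therefore orthogonal to $\one$, and $\Gamma=1$ although $\one\notin\cR(P)$.
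\end{remark}

\subsection{Examples}

The following examples are posed on a square grid with $m\times m$ nodes $(x_{i},y_{j})$ and unit spacing. In each of them, \textbf{(A3)} holds with $d=2$ and with $b$ independent of $m$.

\begin{example}[Neumann problem]
For the Neumann Poisson matrix used in the experiments of~\cite{Xu2024}, $\cN(A)$ is spanned by $\one$, and $h=1/m$. By Theorem~\ref{thm:main}, the angle $\theta$ between $\one$ and $\cR(P)$ satisfies
\[
\sin\theta\leq C\,\frac{\sqrt{K}+\kappa w}{m}.
\]
A uniformly convergent method with a standard smoother can thus keep $\theta$ away from zero only if $\kappa w$ grows at least linearly in $m$.
\end{example}

\begin{example}[Elasticity without rotations]
Let $A$ be the bilinear finite element matrix of plane elasticity with fixed positive Lam\'e coefficients and a traction-free boundary, and let $m\geq4$ be even. The null space consists of the rigid motions, so $k=3$ and $h$ has order $1/m$. Let $M=(2\|A\|_{2})^{-1}I$, and let the columns of $P$ be the two normalized translations of each cell of $2\times2$ nodes.

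By Korn's inequality, for each $\bv$ there is a rigid motion $\bz$ such that the $L^{2}$-norm of $\nabla(\bv-\bz)$ is $O(\|\bv\|_{A})$, uniformly in $m$. Averaging $\bv-\bz$ over cells and applying Lemma~\ref{lem:wap}(ii), we see that the method converges uniformly, although $\cR(P)$ contains no rotation. For the rotation $\bz_{*}=(-y,x)$ about the center of the square,
\[
\|\bz_{*}\|_{2}^{2}=\frac{m^{2}(m^{2}-1)}{6},\quad\|Q\bz_{*}\|_{2}^{2}=\frac{m^{2}}{2},\quad\text{and hence}\quad\sin^{2}\theta_{+}=\frac{3}{m^{2}-1}.
\]
This simple aggregation method therefore attains the order $h^{2}$ in~\eqref{main}. By Theorem~\ref{thm:Gamma}, $\Gamma$ has exact order $m$. If the normalized rotation of each cell about its center is added to $P$, then $\kappa=1$ and $\cN(A)\subseteq\cR(P)$, so that $\Gamma=O(1)$.
\end{example}

\begin{example}[Generalized finite elements]
Let $\phi_{ij}$ be the bilinear nodal basis functions. Let $A$ be the matrix of the Dirichlet integral with respect to the coefficients of
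\[
\sum_{i,j}\phi_{ij}(x,y)\big(\xi_{ij}+\xi_{ij}'(x-x_{i})+\xi_{ij}''(y-y_{j})\big).
\]
This function is constant if and only if $\xi_{ij}$ is constant, $\xi_{ij}'$ is independent of $i$, and $\xi_{ij}''$ is independent of $j$. Necessity follows by restriction to the nodes and grid lines. Sufficiency holds because linear interpolation reproduces linear functions. Thus, $\cN(A)$ is spanned by $k=2m+1$ indicator vectors with disjoint supports, and $h^{2}=1/m$. Theorem~\ref{thm:main} gives
\[
\sum_{j=1}^{2m+1}\sin^{2}\theta_{j}\leq C\big(K+\kappa^{2}w^{2}\big).
\]
If $K$, $\kappa$, and $w$ are bounded, then all but $O(\varepsilon^{-2})$ of the $2m+1$ angles are smaller than $\varepsilon$, uniformly in $m$. Such a coarse space must approximate almost the whole null space, whether or not that space was known when $P$ was built.
\end{example}

\section{Conclusions}\label{sec:con}

Two-grid theory for SPSD systems needs no hypothesis on the null space, but locality of the prolongation brings a condition back. Under \textbf{(A1)}--\textbf{(A4)}, we have bounded the fraction of the null space that a coarse space can miss, and the bound is sharp for integer $d$. For bounded smoothers and local, well-conditioned prolongations, uniform convergence forces this fraction to tend to zero as the null vectors spread out. If the nullity and $\|(I-MA)^{-1}\|_{2}$ are also bounded, then the classical hypothesis $\cN(A)\subseteq\cR(P)$ is, as $h\to0$, exactly the condition for the computed solutions to remain comparable to the minimum-norm ones.

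\end{document}
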